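# CONTINUOUS-TIME GAMBLING WITH FINITE FUEL: ARBITRARY DOMAINS AND NONNEGATIVE RICCI CURVATURE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A Brownian particle wanders in an open set $D$ of $N$-space and is lost if it leaves $D$. A gambler wants to bring it to a target inside $D$. She may displace it at any time and in any direction, but the total length of her displacements is limited by her fuel $b$. When should the fuel be spent?

Heath and Sudderth [9] carried the gambling theory of Dubins and Savage [6] over to continuous time in order to answer such questions. Their basic result (Theorem 1 of [9]) bounds the optimal return $U$ by any bounded Borel majorant of the utility which, under every available strategy, is excessive and right-continuous along the paths. With it they solved the fuel problem for two concentric balls.

Fuel problems go back to Bather and Chernoff [2]. In one dimension, Sudderth and Weerasinghe [17, 18] solved goal problems in which drift and variance are controlled as well, and Jacka [10] solved an avoidance problem in which it pays to act before the boundary is reached. In several dimensions there are dynamic programming principles [5] and characterizations of the value by quasi-variational inequalities [13]. For abstract measurable control problems, El Karoui and Tan [7] identify the value as a least supermedian majorant. These general results do not say where fuel should be used, and the solution in [9] depends on radial symmetry.

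Here the fuel problem is solved, by a convergent recursion, for every open set $D$ and every bounded, nonnegative, lower semicontinuous utility of position which vanishes off $D$. The particle may be Brownian motion in $N$-space or, more generally, a diffusion on a complete manifold with nonnegative Bakry–Émery Ricci curvature. The main result, Theorem 2, says two things.

* Nearly optimal play uses fuel only at the boundary of $D$ and in one last jump.
* The verification theorem of [9] can be replaced by a much weaker test. Excessiveness need be checked only for the uncontrolled particle, and the use of fuel only at the boundary and in the last jump. No path regularity is required, and $U$ is the least function which passes the test.

The curvature condition is exact. Wherever it fails, both statements fail for some goal problem (Theorem 3).

For Brownian motion in a bounded convex domain, Theorem 4 bounds the loss from dividing the fuel into $n$ equal parts. For smooth targets the bound is of order $1/n$, which is best possible. For convex targets, Theorem 5 is an inequality of Brunn–Minkowski type. It implies that $U$ has convex level sets, and that the formula found in [9] gives a sharp upper bound for all convex rings with given mean widths.

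Section 2 contains a local form of Theorem 1 of [9], which serves as a tool. Section 3 formulates the problem, Sections 4 and 5 prove the main theorem and its converse, and Sections 6 and 7 treat convex domains and examples. Borrowed ideas are credited where they are used.

## 2. A local verification theorem.

Let $F$ be a metric space of fortunes and $u$ a bounded Borel function on $F$. Let $Y_t$ be the coordinate process on the space of right-continuous paths in $F$ with left limits. A *house* assigns to each $y\in F$ a nonempty set $\Gamma(y)$ of laws, called strategies, under which $Y_0=y$. The conditioning axiom of [9] will not be needed. Stopping times refer to the usual augmentation of the natural filtration under the strategy $\sigma$ in question, and $\sigma$ also denotes expectation. A *policy* at $y$ is a pair $(\sigma,\tau)$ with $\sigma\in\Gamma(y)$ and $\tau$ a finite stopping time. The optimal return $U(y)$ is the supremum of $\sigma u(Y_\tau)$ over these policies.

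Call a Borel set $E$ *retaining* for $\sigma$ if, almost surely, whenever $Y_t\in E$ the path remains in $E$ on some interval $[t,t+\epsilon)$. Open sets are retaining.

**Theorem 1:** Let $Q$ be a bounded Borel function on $F$. Suppose that for every available $\sigma$:

(a) $F$ is covered by countably many retaining sets $E$, for each of which $\sigma Q(Y_\tau)\le\sigma Q(Y_\rho)$ whenever $\rho\le\tau$ are bounded stopping times with $Y_t\in E$ for $\rho\le t<\tau$;

(b) $\sigma Q(Y_\tau)\le\limsup_n\sigma Q(Y_{\tau_n})$ whenever stopping times $\tau_n$ increase to a bounded $\tau$.

Then $\sigma Q(Y_\tau)\le Q(y)$ for every policy $(\sigma,\tau)$ at $y$. In particular, $Q\ge u$ implies $Q\ge U$.

The hypotheses of Theorem 1 of [9] imply (a), with $E=F$, and (b). The proof is an exhaustion argument of the kind in [4].

*Proof:* By bounded convergence we may assume $\tau$ is bounded. Let $\mathcal R$ be the set of stopping times $\rho\le\tau$ with $\sigma Q(Y_\rho)\le Q(y)$. Starting from $\rho_0=0$, choose $\rho_{n+1}\ge\rho_n$ in $\mathcal R$ with expectation within $2^{-n}$ of the supremum over all such choices. By (b), $\rho=\lim\rho_n$ is in $\mathcal R$. Any member of $\mathcal R$ which is at least $\rho$ equals $\rho$ almost surely.

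Suppose $\sigma[\rho<\tau]>0$. For one of the sets $E$, the event $[\rho<\tau,\ Y_\rho\in E]$ then has positive probability. On this event put $\rho'=\tau\wedge\inf\{t\ge\rho:Y_t\notin E\}$, and elsewhere put $\rho'=\rho$. Then $\rho'\in\mathcal R$ by (a), and $\rho'>\rho$ with positive probability. This contradiction shows that $\rho=\tau$. $\square$

## 3. Fuel houses.

Let $M$ be a smooth, connected, complete Riemannian manifold of dimension $N$, with distance $d$ and open balls $\mathbb B(x,r)$. Let $L=\frac12\Delta+Z$, where $Z$ is a smooth vector field. Assume that the diffusion $W$ generated by $L$ does not explode, and write $P_t$ for its semigroup. The words *harmonic* and *superharmonic* refer to $L$, and superharmonic functions are lower semicontinuous by definition. The curvature condition is

$$\operatorname{Ric}(v,v)\ge2\langle\nabla_vZ,v\rangle\quad\text{for all tangent vectors }v.\tag{R}$$

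It will be used through the following known fact ([1], Theorem 2.1 and the proof of Theorem 4.1). Under (R), for any $x,y\in M$ there are $L$-diffusions $W,W'$ relative to a common filtration, starting at $x,y$, such that

$$d(W_t,W'_t)\le d(x,y)\quad\text{for all }t.\tag{1}$$

For Brownian motion in $\mathbb R^N$, take $W'=W+y-x$.

Fix an open set $D\subset M$ and a lower semicontinuous $u:M\to[0,1]$ which vanishes off $D$. In a *goal problem*, $u$ is the indicator of an open set $K$ with compact closure in $D$. A fortune is a pair $(x,b)\in M\times[0,\infty)$, and its utility is $u(x)$. Write $Y_t=(X_t,B_t)$ and let $T$ be the first time the position is outside $D$.

The house $\Gamma(x,b)$ consists of all laws, starting at $(x,b)$, with the following two properties.

(i) $Y$ is constant from $T$ on, $B$ is nonincreasing, and $d(X_{t-},X_t)\le B_{t-}-B_t$ for all $t>0$.

(ii) Let $A$ be the continuous part of $b-B$. For every smooth $f$ with compact support in $M\times\mathbb R$, the process

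$$f(Y_t)-\int_0^{t\wedge T}Lf(Y_s)\,ds-\int_0^t(|\nabla f|-\partial_bf)(Y_s)\,dA_s-\sum_{0<s\le t}\big(f(Y_s)-f(Y_{s-})\big)\tag{2}$$

is a supermartingale. Here $L$ and $\nabla$ act on the position.

For Brownian motion in $\mathbb R^N$, Itô's formula shows that the house contains the law of every process $W+\xi$, stopped at $T$, with $\xi$ adapted, right-continuous, $\xi_0=0$, and of total variation at most $b$. Here $B$ is $b$ minus the variation used. This is the type of control considered in [9]. Notice that a particle whose left limit is on $\partial D$ can still be saved by a jump, and that jumps may pass over the complement of $D$.

The best utility within reach of one jump is

$$u_b(x)=\sup\{u(y):d(x,y)\le b\}.$$

For $b>0$ the supremum is unchanged if "$\le$" is replaced by "$<$", as one sees by moving $y$ slightly along a geodesic. Hence $u_b$ is lower semicontinuous.

Now measure fuel in units of size $\delta>0$. Define $\psi_j$ and $q_j=q_j^\delta$ on $\overline D$, for $j=0,1,\dots$, by

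$$\psi_j(x)=\begin{cases}u_{j\delta}(x),&x\in D,\\ \sup\{q_{j-k}(y):1\le k\le j,\ y\in D,\ d(x,y)<k\delta\},&x\in\partial D,\end{cases}\tag{3}$$

$$q_j(x)=\sup_\tau E_x\psi_j(W_{\tau\wedge T}).\tag{4}$$

Here $\sup\emptyset=0$ and $\tau$ ranges over bounded stopping times. The function $q_0$ is the return without fuel and does not depend on $\delta$.

We use Dynkin's theorem on optimal stopping ([16], Chapter 3). For a standard Markov process $\zeta$ and a bounded nonnegative Borel reward $\psi$ with $\liminf_{t\downarrow0}\psi(\zeta_t)\ge\psi(\zeta_0)$ almost surely, the value is the least excessive majorant of $\psi$. This applies to (4), because $\psi_j$ is lower semicontinuous on each of $D$ and $\partial D$, and boundary points are absorbing. Thus $q_j(W_{t\wedge T})$ is a right-continuous supermartingale, $q_j$ is superharmonic in $D$, and $q_j=\psi_j$ on $\partial D$. By lower semicontinuity, "$<$" may be replaced by "$\le$" in (3).

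If $u_{j\delta}=0$ on an open set $G\subset D$ whose exit time $S$ is finite, nothing is gained by stopping before $S$. So

$$q_j(x)=E_xq_j(W_S),\qquad x\in G.\tag{5}$$

The recursion describes a way to play. A *waiting policy with $j$ units* lets the particle diffuse until $\tau\wedge T$, where $\tau$ is a bounded positive stopping time. If $\tau<T$, it makes a last jump of length at most $j\delta$ and stops. Otherwise, at the instant the particle would reach $\partial D$, it may spend $k\ge1$ units to jump into $D$ and continue with a waiting policy with $j-k$ units.

Say that $Q:D\times[0,\infty)\to[0,1]$ *passes the boundary test* if

(T1) for each $b$, $Q(\cdot,b)$ is superharmonic and $Q(\cdot,b)\ge u_b$ in $D$;

(T2) $\liminf_{x\to z,\,x\in D}Q(x,b)\ge Q(y,c)$ whenever $z\in\partial D$, $y\in D$ and $d(z,y)<b-c$.

Say that $Q$ is *monotone* if $Q(x,b)\ge Q(y,c)$ whenever $x,y\in D$ and $d(x,y)\le b-c$. A monotone majorant of $u$ which is superharmonic in $x$ passes the test. The test itself demands neither monotonicity nor any regularity in $b$.

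The first lemma does not use (R).

**Lemma 1:** (a) For $x\in D$, $q_j^\delta(x)$ is the supremum of the payoffs of waiting policies with $j$ units. Hence $q_j^\delta(x)\le U(x,b)$ if $j\delta\le b$.

(b) If $j'\ge j\lceil\delta/\delta'\rceil$, then $q_j^\delta\le q_{j'}^{\delta'}$.

(c) If $Q$ passes the boundary test and $j\delta\le b$, then $q_j^\delta\le Q(\cdot,b)$ in $D$.

*Proof:* Each part is an induction on $j$.

For (a), lower semicontinuity allows the destinations of the jumps to be taken from a fixed countable dense subset of $D$. So nearly optimal jumps and continuations can be chosen measurably. Requiring $\tau>0$ costs nothing: replace $\tau$ by $\tau\vee\epsilon$ and apply Fatou's lemma. The resulting laws are in $\Gamma$, since for them (2) is a martingale.

For (b), a jump paid for with $k$ units of size $\delta$ can be paid for with $k\lceil\delta/\delta'\rceil$ units of size $\delta'$. So the rewards (3) are ordered, and hence so are the values (4).

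For (c), apply (T2) with $c=b-k\delta$. With the inductive hypothesis this gives $\liminf_{x\to z}Q(x,b)\ge\psi_j(z)$ for $z\in\partial D$. Let $T_n$ be the exit times from relatively compact open subsets which exhaust $D$. For bounded $\tau$, (T1) and Fatou's lemma give

$$Q(x,b)\ge\liminf_nE_xQ(W_{\tau\wedge T_n},b)\ge E_x\psi_j(W_{\tau\wedge T}).\qquad\square$$

## 4. The optimal return.

**Theorem 2:** Assume (R). For every $D$ and $u$ as in Section 3, the following hold on $D\times[0,\infty)$.

(a) $U(x,b)=\lim_{\delta\downarrow0}q^\delta_{\lfloor b/\delta\rfloor}(x)$. In particular, there are $\epsilon$-optimal waiting policies.

(b) $U$ is monotone and is the least function which passes the boundary test.

(c) $U(\cdot,b)$ is harmonic on every open subset of $D$ on which $u_b=0$.

Exactly optimal policies cannot be expected in general, as is observed for the annulus in [9].

Three lemmas precede the proof. The first two show that a move can be put off at no cost. The idea of postponing a move by the triangle inequality is familiar from the "lazy" algorithms for server problems [12]. Here it is combined with the coupling (1).

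**Lemma 2:** Assume (R). Let $q,q'$ be functions of the form (4) for open sets $D,D'$, and let $\psi'$ be the reward defining $q'$. Fix $s\ge0$ and consider the pairs $(x,y)\in\overline D\times\overline{D'}$ with $d(x,y)\le s$. Suppose that for these pairs

* $q'(y)\le q(x)$ if $x\in\partial D$ or $y\in\partial D'$;
* $\psi'(y)\le q(x)$ if $x\in D$ and $y\in D'$.

Then $q'(y)\le q(x)$ for all these pairs.

*Proof:* Couple $W,W'$ as in (1), and let $T,T'$ be their exit times from $D,D'$. Given a bounded stopping time $\tau$ for $W'$, put $S=\tau\wedge T\wedge T'$. By optional sampling,

$$E\psi'(W'_{\tau\wedge T'})\le E[\psi'(W'_S);\tau<T\wedge T']+E[q'(W'_S);\tau\ge T\wedge T']\le Eq(W_S)\le q(x).\qquad\square$$

**Lemma 3:** Assume (R). If $x,y\in\overline D$ and $d(x,y)\le(j-i)\delta$, then $q_i(y)\le q_j(x)$.

*Proof:* Use induction on $i$, for all $j\ge i$ at once, and check the hypotheses of Lemma 2.

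Suppose $y\in\partial D$. Then $q_i(y)$ is zero or a supremum of numbers $q_{i-k}(y')$ with $k\ge1$ and $d(y,y')<k\delta$. Since $d(x,y')\le(j-i+k)\delta$, each of these is at most $q_j(x)$ by induction.

If $y\in D$ and $x\in\partial D$, then $j>i$, and $q_i(y)\le q_j(x)$ by (3) with $k=j-i$.

If $x,y\in D$, then $u_{i\delta}(y)\le u_{j\delta}(x)\le q_j(x)$. $\square$

The next lemma deals with arbitrary strategies, including those which burn fuel continuously.

**Lemma 4:** Assume (R). Let $Q:D\times[0,\infty)\to[0,1]$ be monotone, superharmonic in $x$, and left-continuous in $b$ for $b>0$. Set $Q=0$ when $x\notin D$. Then $\sigma Q(Y_\tau)\le Q(x,b)$ for every policy $(\sigma,\tau)$ at $(x,b)$.

*Proof:* The function $Q$ is lower semicontinuous in $x$, and nondecreasing and left-continuous in $b$. So it is jointly lower semicontinuous, and in particular Borel. We apply Theorem 1.

*Condition (b).* By Fatou's lemma it is enough that $\liminf_{s\uparrow t}Q(Y_s)\ge Q(Y_t)$ for $t>0$. We may suppose $X_t\in D$, so that $X_s\in D$ for $s<t$. Move from $X_s$ toward $X_t$ along a minimal geodesic for the distance $\min(B_s-B_t,\,d(X_s,X_t))$, and call the endpoint $y_s$. By (i), $y_s\to X_t$ as $s\uparrow t$. For $s$ near $t$, monotonicity gives $Q(Y_s)\ge Q(y_s,B_t)$. Now use lower semicontinuity.

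*Condition (a).* The set $(M\setminus D)\times[0,\infty)$ is retaining, and paths in it are constant. The set $D\times\{0\}$ is also retaining. Once $B=0$, property (ii) applied to $f$ and $-f$ shows that $X$ solves the martingale problem for $L$ up to $T$. From then on $X$ is the stopped diffusion, and (a) holds because $Q(\cdot,0)$ is nonnegative and superharmonic.

The remaining fortunes are covered by countably many open sets

$$E=\mathbb B(o,r)\times(b_1,b_2),\qquad 0<b_1<b_2<\infty,\quad\overline{\mathbb B(o,4r)}\subset D.$$

Fix one of them. We smooth $Q$ first in $b$ and then in $x$. Let $\varphi$ be a smooth probability density supported in $(0,1)$. For $0<\eta<b_1/2$ and $b>\eta$, put

$$Q^\eta(x,b)=\int Q(x,b-\eta s)\varphi(s)\,ds.$$

This function is monotone and superharmonic in $x$, and it has bounded $b$-derivatives of all orders. It tends to $Q$ pointwise as $\eta\downarrow0$. With constants $C$ depending on $\eta$, we have for $x,y\in D$ and $d(x,y)\le s$,

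$$Q^\eta(y,b)\le Q^\eta(x,b+s)\le Q^\eta(x,b)+s\,\partial_bQ^\eta(x,b)+Cs^2.$$

In particular $Q^\eta$ is Lipschitz in $x$.

Let $\chi:M\to[0,1]$ be smooth, with compact support in $D$, and equal to $1$ on $\mathbb B(o,3r)$. Put $f=\chi Q^\eta$. Then $f$ is Lipschitz in $x$ and $\partial_bf\ge0$. Let $\theta$ be a sufficiently large multiple of the indicator of $M\setminus\mathbb B(o,5r/2)$. For all $x,y\in M$ with $d(x,y)\le s<r/2$,

$$f(y,b)-f(x,b)\le s\,(\partial_bf(x,b)+\theta(x))+Cs^2.\tag{6}$$

Also, in the sense of distributions,

$$Lf=\chi LQ^\eta+\langle\nabla\chi,\nabla Q^\eta\rangle+Q^\eta L\chi\le\theta.\tag{7}$$

The function $f_h=P_hf$ is smooth in $(x,b)$ for $h>0$. Apply (6) to the coupled pair $(W_h,W'_h)$ started a distance $s$ apart, take expectations, and let $s\downarrow0$. This gives $|\nabla f_h|-\partial_bf_h\le P_h\theta$. If $p_h$ is the smooth transition density, the forward equation and (7) give

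$$Lf_h(x,b)=\langle Lf(\cdot,b),p_h(x,\cdot)\rangle\le P_h\theta(x).$$

Let $\epsilon_h$ be the maximum of $P_h\theta$ on $\overline{\mathbb B(o,2r)}$. Then $\epsilon_h\to0$ as $h\downarrow0$.

Minimal geodesics between points of $\overline{\mathbb B(o,r)}$ stay in $\overline{\mathbb B(o,2r)}$. Integrating along one, with the fuel decreasing linearly, we obtain

$$f_h(y,c)-f_h(x,b)\le\epsilon_h(b-c)$$

for $(x,b),(y,c)\in\overline E$ with $d(x,y)\le b-c$.

Now let $\rho\le\tau$ be as in condition (a). Apply optional sampling to (2), for a compactly supported function which agrees with $f_h$ near $\overline E$. The jump at $\tau$ cancels against the last term of the sum. The three estimates just proved give

$$\sigma[f_h(Y_{\tau-})-f_h(Y_\rho);\ \rho<\tau]\le\epsilon_h(\sigma\tau+b_2).$$

Let $h\downarrow0$ and then $\eta\downarrow0$. By bounded convergence, $\sigma[Q(Y_{\tau-})-Q(Y_\rho);\rho<\tau]\le0$. Finally, $Q(Y_\tau)\le Q(Y_{\tau-})$ on $[\rho<\tau]$, by (i) and monotonicity if $X_\tau\in D$ and trivially otherwise. $\square$

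*Proof of Theorem 2:* For $x\in D$ define $Q(x,0)=q_0(x)$ and

$$Q(x,b)=\sup\{q_j^\delta(x):\delta>0,\ j\ge0,\ j\delta<b\},\qquad b>0.$$

Then $Q\ge u$, and $Q$ is left-continuous in $b$. By Lemma 1(b), $Q(\cdot,b)$ is, for $b>0$, the increasing limit of the functions $q_j^\delta$ with $\delta=b2^{-n}$ and $j=2^n-1$. So it is superharmonic. By (5), it is harmonic on open sets where $u_b=0$.

To see that $Q$ is monotone, suppose first that $d(x,y)<b-c$. Take $i,\delta$ with $i\delta<c$ or $i=0$. For small $\delta'$, the integers $i'=i\lceil\delta/\delta'\rceil$ and $k=\lceil d(x,y)/\delta'\rceil$ satisfy $(i'+k)\delta'<b$. Lemmas 1(b) and 3 give

$$q_i^\delta(y)\le q_{i'}^{\delta'}(y)\le q_{i'+k}^{\delta'}(x)\le Q(x,b).$$

Hence $Q(y,c)\le Q(x,b)$. If $d(x,y)=b-c>0$, approach $y$ along a minimal geodesic from $x$ and use the lower semicontinuity of $Q(\cdot,c)$.

Lemma 4 now gives $U\le Q$. By Lemma 1(b) and (a),

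$$Q(x,b)\le\liminf_{\delta\downarrow0}q^\delta_{\lfloor b/\delta\rfloor}(x)\le\limsup_{\delta\downarrow0}q^\delta_{\lfloor b/\delta\rfloor}(x)\le U(x,b).$$

So $U=Q$. This proves (a) and (c), and shows that $U$ is monotone and passes the boundary test. It is the least function to do so by Lemma 1(c). $\square$

## 5. When does it pay to act early?

Nonnegative Ricci curvature is known to be equivalent to contraction properties of the heat flow [14]. Together with Theorem 2, the next result shows that (R) is also equivalent to the adequacy of waiting policies in all problems, and to the validity of the boundary test in all problems.

**Theorem 3:** If (R) fails, there are a goal problem with $D$ relatively compact, a fortune $(p,b_0)$, and a function $Q$ passing the boundary test, such that

$$\sup_{j\delta\le b_0}q_j^\delta(p)\le Q(p,b_0)<U(p,b_0).$$

*Proof:* Let (R) fail for a unit vector $v$ at $p$. Choose $h$ harmonic near $p$ with

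$$h(p)=0,\qquad\nabla h(p)=v,\qquad\operatorname{Hess}h(p)=-2\langle Z,v\rangle\,v\otimes v.$$

Such an $h$ exists because every 2-jet satisfying $Lh(p)=0$ is the jet of a local solution. Indeed, rescale a small ball in normal coordinates to unit size, and solve the Dirichlet problem with a basis of the Euclidean harmonic polynomials of degree at most two as data. By the Schauder estimates, the solutions tend to those polynomials in $C^2$ near the center as the ball shrinks. Their jets are then independent, and they span the hyperplane $Lh(p)=0$ by a count of dimensions.

Put $g=|\nabla h|$. Bochner's formula reads

$$2gLg=|\operatorname{Hess}h|^2-|\nabla g|^2+\operatorname{Ric}(\nabla h,\nabla h)-2\langle\nabla_{\nabla h}Z,\nabla h\rangle.$$

The first two terms cancel at $p$, so $Lg(p)<0$. Take coordinates $(s,w)\in\mathbb R\times\mathbb R^{N-1}$ centered at $p$, with $s=h$. Choose $r,\kappa>0$ so that $g\ge\frac12$ and $Lg\le-\kappa$ for $|s|,|w|\le3r$. For small $\epsilon$ set

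$$D=\{-\epsilon<s<2r,\ |w|<2r\},\qquad K=\{\epsilon<s<r,\ |w|<r\},\qquad b_0=\epsilon^3.$$

Constants below are independent of $\epsilon$.

To dispose of the sides of the slab $S=\{-2\epsilon\le s\le\epsilon,\ |w|\le r\}$, use the barrier

$$\beta=e^{-\alpha r/(2\sqrt N\epsilon)}\cos\Big(\frac s{2\epsilon}\Big)\sum_{l=1}^{N-1}\cosh\Big(\frac{\alpha w_l}\epsilon\Big),$$

which is zero if $N=1$. On $S$ the cosine exceeds $\frac12$, and the coefficient of $\partial_s^2$ in $L$ is $g^2/2$. Therefore

$$L\beta\le\big(-\tfrac1{32}+C(\alpha+\alpha^2+\epsilon)\big)\beta/\epsilon^2.$$

Fix a small $\alpha>0$. For small $\epsilon$ we then have $L\beta\le0$ and $|\nabla\beta|\le C_1\beta/\epsilon$ on $S$. Moreover $\beta\ge2$ on the side $|w|=r$, and $\beta$ is exponentially small in $1/\epsilon$ where $|(s,w)|\le\epsilon$.

Choose $C_0$ with $2C_0\ge\sup|\nabla g|$. On $S\times[0,b_0]$ put

$$\Phi(x,b)=\frac{h(x)+\epsilon+bg(x)+C_0b^2}{2\epsilon}+e^{C_1b/\epsilon}\beta(x).$$

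Then

$$L\Phi\le-\kappa b/(2\epsilon),\qquad|\nabla\Phi|\le\partial_b\Phi,\tag{8}$$

and $\Phi\ge1$ on the top and side of $S$. Let $\Psi=\min(1,\Phi)$ on $S$, and let $\Psi=1$ on the rest of the cylinder $\{-2\epsilon\le s\le3r,\ |w|\le3r\}$. The function $\Psi$ is continuous. It is nonnegative and superharmonic in $D$, and it equals $1$ on $K$. Geodesics of length at most $b_0$ from $\overline D$ stay in the cylinder, so (8) shows that $\Psi$ is monotone on $\overline D\times[0,b_0]$. If we set $\Psi=1$ for $b>b_0$, then $\Psi$ passes the boundary test.

We now lower $\Psi$ near $(p,b_0)$. Let $\varphi\ge0$ be smooth, supported in the ball of radius $\frac12$ about $0$ in $\mathbb R^N$, with $\varphi(0)=1$. Set $Q=\Psi$ for $b\ne b_0$, and

$$Q(x,b_0)=\Psi(x,b_0)-\gamma\epsilon^4\varphi\big((s,w)/\epsilon\big).$$

On the support of the last term, $\frac14\le\Phi(\cdot,b_0)<1$, so that $u_{b_0}=0$ there. Also $L\Phi(\cdot,b_0)\le-\kappa\epsilon^2/2$, while $L$ applied to the last term is $O(\gamma\epsilon^2)$. So (T1) holds for a small fixed $\gamma>0$. Condition (T2) is preserved, because its left side is unchanged and its right side has not increased. Thus $Q$ passes the test, and

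$$Q(p,b_0)=\tfrac12+\tfrac12\epsilon^2-\gamma\epsilon^4+O(\epsilon^5).$$

Compare this with spending the fuel early. Let $y=\exp_p(b_0v)$. For any $y'$ with $d(p,y')<b_0$, the gambler can jump to $y'$ at time $t$, with probability tending to one as $t\downarrow0$. Lower semicontinuity then gives $U(p,b_0)\ge q_0(y)$.

On the top face of the slab $\{|s|<\epsilon,\ |w|<r\}$ we have $q_0=1$, since from there the diffusion enters $K$ at once. The subharmonic function $(h+\epsilon)/(2\epsilon)-\beta$ is at most $1$ on that face and at most $0$ on the rest of the boundary of the slab. By the maximum principle it is at most $q_0$. As $h(y)=b_0+O(b_0^2)$,

$$U(p,b_0)\ge\tfrac12+\tfrac12\epsilon^2-O(\epsilon^5).$$

This exceeds $Q(p,b_0)$ for small $\epsilon$. The other inequality is Lemma 1(c). $\square$

## 6. Convex domains.

From now on $W$ is standard Brownian motion in $\mathbb R^N$. In this section $D$ is bounded and convex. A *convex ring* is a goal problem $(D,K)$ in which $K$ is nonempty and convex as well. Let

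$$\omega(\delta)=\sup\{q_0(y)-q_0(x):x,y\in\overline D,\ |x-y|\le\delta\}$$

be the modulus of continuity of the return without fuel.

**Theorem 4:** Let $D$ be convex, with $\mathbb B(0,r_0)\subset D\subset\mathbb B(0,R_0)$, and let $u$ be as in Section 3. Put $m=\lceil2R_0/r_0\rceil$ and let $0<\delta<r_0$.

(a) One unit at a time suffices at the boundary: for $z\in\partial D$ and $j\ge1$,

$$q_j(z)=\sup\{q_{j-1}(y):y\in D,\ |y-z|<\delta\}.$$

(b) For every $n\ge0$ and $x\in D$,

$$q_n(x)\le U(x,n\delta)\le q_{n+m}(x)\le q_n(x)+m\,\omega(\delta).$$

Thus $m$ extra units make waiting policies as good as all strategies, whatever the dimension, the utility and the amount of fuel. In a goal problem where $K$ has $C^2$ boundary, $q_0$ is Lipschitz by the usual barriers. The loss from dividing the fuel into $n$ parts is then $O(1/n)$.

**Theorem 5:** Let $(D^0,K^0)$ and $(D^1,K^1)$ be convex rings with returns $U^0,U^1$. Let $\lambda_0,\lambda_1>0$ have sum $1$, and let $U$ be the return of the ring $D=\lambda_0D^0+\lambda_1D^1$, $K=\lambda_0K^0+\lambda_1K^1$. Then, for $x_l\in D^l$ and $b_l\ge0$,

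$$U(\lambda_0x_0+\lambda_1x_1,\ \lambda_0b_0+\lambda_1b_1)\ge\min\{U^0(x_0,b_0),\,U^1(x_1,b_1)\}.$$

In particular, for a convex ring the sets $\{(x,b)\in D\times[0,\infty):U(x,b)\ge t\}$ are convex.

Without fuel, results of this kind are due to Gabriel [8], Lewis [11] and Borell [3], and the interior computation in the proof follows Gabriel's method. With fuel the values on $\partial D$ are unknown and in general not constant. They are handled through the recursion.

*Proof of Theorem 4:* (a) Let $y\in D$ and $|y-z|<k\delta$. The point $y'=z+(y-z)/k$ is in $D$ and $|y'-z|<\delta$. By Lemma 3, $q_{j-k}(y)\le q_{j-1}(y')$.

(b) The first inequality is Lemma 1(a). For the second, put $\lambda=1-\delta/r_0$ and $e=\delta R_0/r_0$. Consider the smaller problem with domain $D'=\lambda D$ and utility $u'(y)=u(y/\lambda)$. Let $q'_i$ be its functions (4) for an arbitrary unit $\eta$. By convexity, $D'+\mathbb B(0,\delta)\subset D$. We claim that, for $x\in\overline D$ and $y\in\overline{D'}$,

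$$q'_i(y)\le q_j(x)\quad\text{whenever}\quad|x-y|\le j\delta-i\eta-e.\tag{9}$$

Use induction on $i+j$ and Lemma 2. There are three cases to check.

If $y\in\partial D'$, then $q'_i(y)$ is zero or a supremum of numbers $q'_{i-k}(y')$ with $|y'-y|<k\eta$. The inductive hypothesis applies to each of these.

If $y\in D'$ and $x\in\partial D$, then $|x-y|\ge\delta$ and $j\ge1$. Move $x$ a distance $\delta$ toward $y$, to a point $x'\in D$. By (3) and induction, $q_j(x)\ge q_{j-1}(x')\ge q'_i(y)$.

If $y\in D'$ and $x\in D$, then $u'_{i\eta}(y)\le u_{j\delta}(x)\le q_j(x)$, because $|y'/\lambda-y'|\le e$ for all $y'\in D'$. This proves (9).

By Brownian scaling, $q'_i(\lambda x)=q_i^{\eta/\lambda}(x)$. Also $|x-\lambda x|\le e$ and $2e\le m\delta$. Apply (9) with $j=n+m$, $y=\lambda x$ and $i=\lfloor\lambda n\delta/\eta\rfloor$, and let $\eta\downarrow0$. Theorem 2(a) yields $U(x,n\delta)\le q_{n+m}(x)$.

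For the last inequality, write $Jq(x)=\sup\{q(y):y\in D,\ |y-x|\le\delta\}$ for $x\in\overline D$. We have $\psi_{j+1}\le Jq_j$. On $\partial D$ this is part (a). In $D$ it holds because convexity gives $u_{(j+1)\delta}\le Ju_{j\delta}$.

Suppose $Jq_j\le q_j+\omega(\delta)$, as is true for $j=0$. Then $q_j+\omega(\delta)$ is an excessive majorant of $\psi_{j+1}$, so $q_{j+1}\le q_j+\omega(\delta)$. By Lemma 3,

$$Jq_{j+1}\le Jq_j+\omega(\delta)\le q_{j+1}+\omega(\delta).$$

By induction, $q_{j+1}\le q_j+\omega(\delta)$ for every $j$. $\square$

Write $K[b]=\{x:\operatorname{dist}(x,K)\le b\}$.

**Lemma 5:** In a convex ring, $q_j$ is continuous on $\overline D$, equal to $1$ on $\overline D\cap K[j\delta]$, and harmonic in $D\setminus K[j\delta]$. The function $U(\cdot,b)$ equals $1$ on $D\cap K[b]$. In $D\setminus K[b]$ it is harmonic and satisfies $(x-k)\cdot\nabla U(x,b)\le0$ for every $k\in K$.

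*Proof:* Brownian motion started in $K[j\delta]$ enters the interior of that set at once, and there $u_{j\delta}=1$. So $q_j=1$ on $D\cap K[j\delta]$. By (3), the same is true on $\partial D\cap K[j\delta]$.

On $\partial D$ we have $q_0=0$. The proof of Theorem 4(a) is valid for every $\delta$. So if $q_{j-1}$ is continuous on $\overline D$, then $q_j(z)$ is its maximum over $\overline D\cap\overline{\mathbb B(z,\delta)}$ for $z\in\partial D$. By convexity this maximum is continuous in $z$. By (5), $q_j$ solves a Dirichlet problem in $D\setminus K[j\delta]$ with continuous data, and every boundary point of that set has an exterior cone. Hence $q_j$ is continuous on $\overline D$.

The first two assertions about $U$ follow from Lemma 1(a) and Theorem 2(c). For $0<t<1$, the contraction $x\mapsto k+t(x-k)$ maps $D$ into $D$ and $K$ into $K$. So $U(k+t(x-k),b)$ is monotone, superharmonic in $x$, and at least $u(x)$. By Theorem 2(b) it is at least $U(x,b)$. Differentiate at $t=1$. $\square$

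*Proof of Theorem 5:* Fix $\delta$, and let $q^0_i,q^1_j$ be the functions (4) of the two given rings. Put $b=(\lambda_0i+\lambda_1j)\delta$ and

$$G(y_0,y_1)=\min\{q_i^0(y_0),q_j^1(y_1)\}-U(\lambda_0y_0+\lambda_1y_1,b).$$

By Theorem 2 it suffices to show that $G\le0$ on $D^0\times D^1$. We use induction on $i+j$.

First, $\limsup G\le0$ along any sequence for which $y_0\to z\in\partial D^0$. If $i=0$, this holds because $q^0_0(y_0)\to0$. If $i\ge1$ and $\epsilon>0$, choose $y\in D^0$ with $|y-z|<\delta$ and $q^0_{i-1}(y)\ge q^0_i(z)-\epsilon$. Eventually $|y-y_0|\le\delta$. Monotonicity, the inductive hypothesis and the continuity of $q_i^0$ then give, eventually,

$$\begin{aligned}U(\lambda_0y_0+\lambda_1y_1,b)&\ge U(\lambda_0y+\lambda_1y_1,b-\lambda_0\delta)\\&\ge\min\{q^0_{i-1}(y),q^1_j(y_1)\}\ge\min\{q^0_i(y_0),q^1_j(y_1)\}-2\epsilon.\end{aligned}$$

The same argument applies when $y_1$ approaches $\partial D^1$.

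Suppose now that $\sup G>0$. Fix $k\in K$ and $\eta>0$ with $\eta(\operatorname{diam}D)^2<\sup G$. Put $w(x)=U(x,b)-\eta|x-k|^2$. By the preceding paragraph, the upper semicontinuous function

$$\widetilde G(y_0,y_1)=\min\{q_i^0(y_0),q_j^1(y_1)\}-w(\lambda_0y_0+\lambda_1y_1)$$

attains its maximum at some $(x_0,x_1)\in D^0\times D^1$, and $G(x_0,x_1)>0$. Let $x=\lambda_0x_0+\lambda_1x_1$. Then $U(x,b)<1$, so $x\notin K[b]$. By Lemma 5, $w$ is smooth near $x$, with $\Delta w(x)<0$ and $(x-k)\cdot\nabla w(x)<0$. In particular $\nabla w(x)\ne0$.

The inclusions $x_0\in K^0[i\delta]$ and $x_1\in K^1[j\delta]$ cannot both hold. Suppose that one of them holds, or that $q_i^0(x_0)\ne q_j^1(x_1)$. After relabelling, $q_i^0$ is harmonic near $x_0$ and at most $q_j^1(x_1)$ there. Then $\widetilde G(\cdot,x_1)$ has positive Laplacian at its maximum, which is impossible.

So $q_i^0$ and $q_j^1$ are harmonic near $x_0$ and $x_1$, and their values at these points agree. At a local maximum of the minimum of two smooth functions, some convex combination of their gradients vanishes. Thus there are $\theta_0,\theta_1\ge0$ with sum $1$ and

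$$\theta_0\nabla q_i^0(x_0)=\lambda_0\nabla w(x),\qquad\theta_1\nabla q_j^1(x_1)=\lambda_1\nabla w(x).$$

It follows that both $\theta_l$ are positive and both gradients are nonzero. Hence $\Sigma=\{q_i^0(y_0)=q_j^1(y_1)\}$ is a smooth hypersurface near $(x_0,x_1)$. The function

$$\theta_0q_i^0(y_0)+\theta_1q_j^1(y_1)-w(\lambda_0y_0+\lambda_1y_1)$$

has a critical point at $(x_0,x_1)$ and agrees with $\widetilde G$ on $\Sigma$. Its Hessian there is therefore nonpositive on vectors tangent to $\Sigma$.

For every $v\in\mathbb R^N$, the vector $(\theta_0v/\lambda_0,\ \theta_1v/\lambda_1)$ is tangent to $\Sigma$. Summing over an orthonormal basis of vectors $v$ gives

$$\frac{\theta_0^3}{\lambda_0^2}\Delta q_i^0(x_0)+\frac{\theta_1^3}{\lambda_1^2}\Delta q_j^1(x_1)-\Delta w(x)\le0.$$

The first two terms vanish, and this contradicts $\Delta w(x)<0$. $\square$

The recursion also has an infinitesimal form. The existence of a classical solution is a hypothesis of the next result and is not asserted.

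**Corollary 1:** Let $(D,K)$ be a convex ring such that $\partial D$ is $C^1$, with inward normal $\nu$. Let $0<b_1<\operatorname{dist}(K,\partial D)$. Suppose $Q$ is continuous on $\overline D\times[0,b_1]$ and $C^1$ near $\partial D\times[0,b_1]$, and that

$$\Delta Q=0\ \text{ in }D\setminus K[b],\qquad Q=1\ \text{ on }K[b],$$

$$Q(\cdot,0)=0,\qquad\partial_bQ=|\nabla Q|,\qquad\nabla Q\cdot\nu\ge0\quad\text{on }\partial D.$$

Then $Q=U$ on $D\times[0,b_1]$.

*Proof:* Uniformly for $z\in\partial D$ and $\delta\le b\le b_1$,

$$\sup_{y\in D,\,|y-z|<\delta}Q(y,b-\delta)=Q(z,b)+\delta(|\nabla Q|-\partial_bQ)(z,b)+o(\delta)=Q(z,b)+o(\delta).$$

By Theorem 4(a), Lemma 5 and the maximum principle, $\sup|q_j-Q(\cdot,j\delta)|$ is zero for $j=0$ and grows by at most $o(\delta)$ at each step. There are at most $b_1/\delta$ steps. Apply Theorem 2(a). $\square$

## 7. Examples.

**Example 1.** Let $N\ge2$, $D=\mathbb B(0,R)$ and $K=\mathbb B(0,r)$, with $0<r<R$. Since $U=1$ on $\overline K$, Lemma 4 shows that the return is the same if the target is closed, as it is in [9]. Suppose $0<b<R-r$ and $\delta=b/n$. Let $\phi'(s)=s^{1-N}$ and $\ell(c)=\phi(R)-\phi(r+c)$.

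By induction each $q_j$ is a nonincreasing function of $|x|$, so the best push is radial. For $r+b<|x|<R$, Theorem 4(a) gives

$$1-q_n(x)=\frac{\phi(|x|)-\phi(r+b)}{\ell(b)}\prod_{i=0}^{n-1}\Big(1-\frac{\phi(R)-\phi(R-\delta)}{\ell(i\delta)}\Big).$$

Theorem 2 now recovers the formula of [9] with no further verification. Namely, $U(x,b)=H_{r,R}(|x|,b)$, where $H_{r,R}(\rho,b)=1$ for $\rho\le r+b$ and otherwise

$$H_{r,R}(\rho,b)=1-\frac{\phi(\rho)-\phi(r+b)}{\ell(b)}\exp\Big(-R^{1-N}\int_0^b\frac{dc}{\ell(c)}\Big).$$

Expanding the logarithm of the product and the Riemann sum to the next order, one finds that this logarithm equals

$$-R^{1-N}\int_0^b\frac{dc}{\ell(c)}+\frac{(N-1)R^{1-N}\delta}2\int_0^b\frac1{\ell(c)^2}\int_{r+c}^R\Big(\frac1s-\frac1R\Big)s^{1-N}\,ds\,dc+O(\delta^2).$$

The coefficient of $\delta$ is positive. So $U(x,b)-q_n(x)$ is exactly of order $1/n$, and the rate obtained from Theorem 4 cannot be improved.

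**Example 2.** The annulus is the most favorable convex ring in the following sense. Let $N\ge2$, let $(D,K)$ be a convex ring, and let $A\subset D$ be nonempty, compact and convex. If $D$, $K$ and $A$ have mean widths $2R$, $2r$ and $2\rho$, then

$$\inf_{x\in A}U(x,b)\le H_{r,R}(\rho,b)\qquad\text{for all }b\ge0.\tag{10}$$

Equality holds for concentric balls.

The passage from Theorem 5 to (10) uses Hadwiger's rotation means, as in [15]. Let $O_1,O_2,\dots$ be independent uniform rotations. Put $D_n=n^{-1}\sum_{l\le n}O_lD$, and define $K_n,A_n$ in the same way. By repeated use of Theorem 5, the return $U_n(\cdot,b)$ of $(D_n,K_n)$ is at least $\inf_AU(\cdot,b)$ on $A_n$.

The support functions of $D_n,K_n,A_n$ on the unit sphere are equi-Lipschitz. By the law of large numbers they converge uniformly, almost surely, to $R,r,\rho$. We may assume $\rho>r+b$. For small $\epsilon$ and large $n$, then, $D_n\subset\mathbb B(0,R+\epsilon)$ and $K_n\subset\mathbb B(0,r+\epsilon)$, and $A_n$ contains a point $x$ with $|x|\ge\rho-\epsilon$. The return of the larger, spherical ring passes the boundary test for $(D_n,K_n)$. Hence

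$$\inf_AU(\cdot,b)\le U_n(x,b)\le H_{r+\epsilon,R+\epsilon}(\rho-\epsilon,b).$$

Letting $\epsilon\downarrow0$ gives (10).

**Example 3.** Let $N\ge3$ and let $D$ be the complement of an arbitrary compact set. Let $V(x,b)$ be the supremum of the probability that $W+\xi$ never leaves $D$, over the controls $\xi$ of total variation at most $b$ described in Section 3. Example 2 of [9] is the case of a ball.

Let $h(x)$ be the probability of never leaving $D$ without control, and let $u^m=h\,1_{\{|x|>m\}}$. This utility is lower semicontinuous and tends to $1$ at infinity. Write $U^m$ for its return.

Since $\xi$ is bounded, $|X_t|\to\infty$ on $[T=\infty]$. So $\sigma[T=\infty]=\lim_t\sigma u^m(X_t)$, and $V\le U^m$. Conversely, a gambler who follows a waiting policy and then ceases to control survives with probability $\sigma h(X_\tau)\ge\sigma u^m(X_\tau)$. By Theorem 2(a), $U^m\le V$.

Thus $V=U^m$ for every $m$. Waiting policies, followed by free motion, are therefore nearly optimal for avoiding any compact obstacle. By Theorem 2(c), $V(\cdot,b)$ is harmonic in $D\cap\{|x|<m-b\}$ for every $m$, and hence in all of $D$.
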